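# Estimating Priority Influence in Nearly Linear Time under the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Influence Maximization with Priority, a seed set $S$ must reach a threshold of expected influence $\sigma_U(S)$ on a priority set $U$. The number of samples used by the standard estimators of $\sigma_U(S)$ is inversely proportional to the fraction of $U$ that is reached. We show that this cost can be avoided on every directed network with $n$ nodes and $m$ edges under the Independent Cascade model. Given $S$, a randomized algorithm running in time $\tilde O((n+m)/\epsilon^2)$ estimates $\sigma_U(S)$ for all sets $U$ simultaneously. Given $U$, it builds in the same time a sketch that estimates $\sigma_U(S)$ in time $\tilde O(|S|/\epsilon^2)$, for any $S$ chosen independently of the sketch. With high probability the error is at most $\epsilon\sigma_U(S)+\xi$, and the time is polylogarithmic in $1/\xi$. In particular, the influence spreads of all $n$ nodes can be computed within relative error $\epsilon$ in nearly linear time. The method also approximates a two-terminal reliability $q$ in time $\tilde O(m\log(2/q)/\epsilon^2)$ when edge probabilities are at least $1/\mathrm{poly}(n)$. The analysis rests on a gluing inequality for directed percolation, which shows that a splitting algorithm needs to visit each node only polylogarithmically many times to estimate inverse-polynomial probabilities.

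**Keywords:** social networks; influence maximization with priority; influence estimation; network reliability; randomized algorithm

## 1. Introduction

The Influence Maximization (IM) problem [1] asks for $k$ seeds in a social network whose cascade reaches the most users in expectation. Pham et al. [2] observed that a campaign often has to reach particular users as well. Their *Influence Maximization with Priority* (IMP) problem adds the constraint $\sigma_U(S)\ge T$, where $\sigma_U(S)$ is the expected number of users of a priority set $U$ reached from $S$. They estimate this quantity with Targeted Reverse Reachable (TRR) sets, and they name very large networks and multiple priority sets as the next goals.

Both goals meet an obstacle before any optimization starts. A priority constraint matters when the priority users are rarely reached, and rare events are expensive to sample. An estimate of relative error $\epsilon$ takes on the order of $|U|/(\epsilon^2\sigma_U(S))$ TRR sets, and this is paid again for each priority set.

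For example, let half of the nodes form a strongly connected core that contains the seed and has $\Theta(m)$ edges of probability one. Let each remaining user be a priority set, attached to the core by one edge of probability $1/n$. Forward simulation needs $\Omega(n)$ cascades to see a given user, and each costs $\Theta(m)$. Reverse sampling needs $\Omega(n)$ samples for each of the $n/2$ users. This instance is easy to solve by hand. In general, however, the frequently and rarely reached parts of a network feed each other through cycles, and neither can be evaluated alone.

The same obstacle affects a more basic question: what is the influence of each node? The best published worst-case bound that we know of for estimating all $n$ values within relative error $\epsilon$ is $\tilde O(nm/\epsilon^2)$.

In this paper we remove the obstacle under the Independent Cascade (IC) model, with no assumption on the graph or on the depth of cascades. Below, $\delta$ is the failure probability, $\xi$ is an additive tolerance, and $\tilde O$ hides factors polylogarithmic in the input size, $1/\epsilon$, $1/\delta$ and $1/\xi$. We prove the following results.

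- **One seed set, all priority sets (Theorem 2).** Given $S$, we estimate the activation probabilities of all nodes in time $\tilde O((n+m)/\epsilon^2)$. Summing them gives $\sigma_U(S)$ within $\epsilon\sigma_U(S)+\xi$ for all sets $U$ simultaneously.
- **One priority set, any seed set (Theorem 3).** Given $U$, we build a sketch in time $\tilde O((n+m)/\epsilon^2)$. For any $S$ chosen independently of the sketch, it returns $\sigma_U(S)$ within the same error in time $\tilde O(|S|/\epsilon^2)$. For $U=V$ the error is purely relative, so we obtain the influence of every node in nearly linear time.
- **Network reliability (Theorem 4).** If edge probabilities are at least $1/\mathrm{poly}(n)$, the probability $q>0$ that one given node reaches another can be estimated within relative error $\epsilon$ in time $\tilde O(m\log(2/q)/\epsilon^2)$, with high probability.

All three follow from one result on reachability from a single source (Theorem 1).

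**Related work.** Computing influence exactly is #P-hard [3]. Reverse sampling [4,5] gives fast $(1-1/e-\epsilon)$-approximations for IM, and it underlies the IMP algorithms of [2,6]. Zhang [7] and Seddighin [8] recently obtained nearly linear running times for IM that do not depend on $k$. These algorithms look for one good seed set, a task that does not require accurate estimates of small influences.

For estimation, Cohen [9] approximated the sizes of all reachable sets of a deterministic graph in nearly linear time. Cohen et al. [10] extended this to influence oracles over a given collection of sample graphs. Their preprocessing time grows with the size of the collection, and $\Omega(n)$ sample graphs can be needed to represent the IC model within relative error. Sadeh et al. [11] need fewer samples for cascades with few steps, with an error that depends on the largest single-node influence. Estimating activation probabilities is a recognized bottleneck in fair seeding [12], and analytical approximations of them are studied in [13].

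The closest work is that of Feng, Fu and Guo [14]. They gave the first fully polynomial randomized approximation scheme for two-terminal reliability on general graphs, one of Valiant's #P-complete problems [15]. It runs in time $\tilde O(m+n(n+P)/\epsilon^2)$, where $P$ is the sum of the edge probabilities, and hence in time $\tilde O(nm/\epsilon^2)$. On undirected graphs they obtain $\tilde O(m+n^2/\epsilon^2)$.

Our algorithm has the architecture of theirs. It restarts searches from saved snapshots, chooses a layer of nodes by a pilot run, defers that layer during a second run, and is analyzed through a martingale of predictions. Restarting from saved states is also the classical splitting method of rare-event simulation [16]. What we add is a proof that, under a dyadic schedule, polylogarithmically many visits per node suffice for inverse-polynomial probabilities. We also extend the estimates from single nodes to query sets.

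The main tool is a directed analogue, with a logarithmic loss, of an inequality conjectured by Kozma and Nitzan [17] for undirected percolation. Their conjecture has since been proved; see [18,19]. Our proof does not use those results. It applies Burkholder's method for differentially subordinate martingales [20].

**Organization.** Section 2 defines the model and the estimation problem. Section 3 proves the gluing inequality. Section 4 gives the algorithm and its analysis. Section 5 derives the results on influence and reliability, and Section 6 concludes.

## 2. Model and Problem Definition

### 2.1. Graph Notation and Diffusion Model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m\ge1$ edges. Each edge $e$ has a probability $p_e\in(0,1]$. We write $N_{out}(H)$ for the set of out-neighbors of the nodes in $H$.

We use the live-edge form of the IC model [1]: each edge $e$ is *live* with probability $p_e$, independently, and is *dead* otherwise. For node sets $K$ and $W$, let $K\to W$ be the event that a live path, possibly of length zero, leads from $K$ to $W$. We omit braces around single nodes. The influence of $S$ on $U$ and the influence spread of $S$ are

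$$\sigma_U(S)=\sum_{u\in U}\Pr[S\to u],\qquad \sigma(S)=\sigma_V(S).$$

Arithmetic operations and coin flips of known bias have unit cost. The *size* of the network is

$$\mu=n+\sum_{e\in E}\bigl(1+\log_2(1/p_e)\bigr).$$

Thus $\mu=O(n+m\log n)$ when all edge probabilities are at least $1/\mathrm{poly}(n)$.

### 2.2. Problem Definition

Fix a source $s\in V$ and write $q(W)=\Pr[s\to W]$.

**Definition 1 (Reach sketch).** *Let $\epsilon,\delta,\eta\in(0,1/2]$. An $(\epsilon,\delta,\eta)$-reach sketch for $s$ is a random data structure that returns a number $\hat q(W)$ on a query $W\subseteq V$. For each fixed $W$, with probability at least $1-\delta$,*

$$|\hat q(W)-q(W)|\le\epsilon\, q(W),\quad\text{or else}\quad \hat q(W)=0\ \text{ and }\ q(W)<\eta. \tag{1}$$

We first normalize the network. Delete the nodes that have no path from $s$ in $G$, and ignore them in queries. Then replace each edge $e$ by a path of $j+1$ edges, where $j=\lfloor\log_2(1/p_e)\rfloor$. Give $j$ of these edges probability $1/2$, and give the last one probability $2^jp_e$.

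This takes time $O(\mu)$ and does not change $q(W)$ for any set $W$ of original nodes. The new graph has $N\le\mu$ nodes and at most $\mu$ edges. In Sections 3 and 4 we work with this graph and still call it $(V,E)$. Hence $q(w)>0$ for every node $w$, and $p_e\ge1/2$ for every edge $e$. The event $s\to v$ does not depend on the edges leaving $v$, so

$$q(w)\ge q(v)/2\qquad\text{for every edge }(v,w). \tag{2}$$

## 3. A Gluing Inequality for Directed Networks

Suppose that each node of a set $K$ is reached from $s$ with probability at least $\theta$. We need to bound the probability of reaching $W$ when all of $K$ is active. Harris's inequality and a union bound give $\Pr[K\to W]\le|K|\,q(W)/\theta$, which would cost a factor $N$ in our running time. The next lemma replaces $|K|$ by a logarithm.

**Lemma 1 (Gluing).** *Let $K\ne\emptyset$, and suppose that $q(u)\ge\theta>0$ for all $u\in K$. Then for every set $W$,*

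$$\Pr[K\to W]\le 4\ln(4|K|)\,\frac{q(W)}{\theta}.$$

**Proof.** Put $b=2\ln(4|K|)$ and $\lambda=\theta/b<1$. The claimed bound is $2q(W)/\lambda$, so we may assume $q(W)<\lambda$.

Reveal the reverse reachable set of $W$ one edge at a time. Start with $R=W$. In each step choose, by a fixed rule, an unrevealed edge whose head is in $R$. Reveal it, and add its tail to $R$ if it is live. If there is no such edge, do nothing. After $|E|$ steps, $R$ is exactly the set of nodes that reach $W$.

Let $\mathcal F_t$ be the history of the first $t$ steps. Fix $u\in K$ and define the martingales

$$M_t=\Pr[s\to W\mid\mathcal F_t],\qquad M'_t=\Pr[s\to W\cup\{u\}\mid\mathcal F_t].$$

Suppose that step $t+1$ reveals $e$, and let $\omega_e$ be the indicator that $e$ is live. Then

$$M_{t+1}-M_t=(\omega_e-p_e)\alpha,\qquad M'_{t+1}-M'_t=(\omega_e-p_e)\alpha',$$

where $\alpha$ and $\alpha'$ are the conditional probabilities, given $\mathcal F_t$, that $e$ is pivotal for the respective events. We claim that

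$$0\le\alpha'\le\alpha. \tag{3}$$

Indeed, fix states of the other edges, consistent with $\mathcal F_t$, for which $e$ is pivotal for $s\to W\cup\{u\}$. If $e$ is dead, then $s$ does not reach $W$. If $e$ is live, then a live path from $s$ uses $e$. It therefore reaches the head of $e$, which reaches $W$ along revealed live edges. So $e$ is also pivotal for $s\to W$, which proves (3).

Let $\tau$ be the first time at which $M_t\ge\lambda$, with $\tau=\infty$ if there is none. Set

$$x_t=M_{t\wedge\tau}/\lambda,\qquad z_t=(M'_0-M'_{t\wedge\tau})/\lambda.$$

A dead edge does not increase $M_t$, and a live edge multiplies it by at most $1/p_e\le2$. Hence $x_t\in[0,2]$. By (3), each step of $(x_t,z_t)$ has conditional mean zero and is parallel to $(1,-\rho)$, for some $\rho\in[0,1]$ determined by $\mathcal F_t$.

On the strip $[0,2]\times\mathbb R$ define

$$\Phi(x,z)=e^{z/2}f(x)-1-z/2,\qquad f(x)=1+x-x^2/4.$$

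On $[0,2]$ we have $1\le f\le2$, $f'\ge0$ and $f''=-1/2$. So $\Phi\ge0$, and the second derivative of $\Phi$ in the direction $(1,-\rho)$ is

$$e^{z/2}\bigl(\rho^2f/4-\rho f'+f''\bigr)\le0.$$

By Jensen's inequality, $\Phi(x_t,z_t)$ is a nonnegative supermartingale. Its initial value is $f(x_0)-1\le x_0$.

Now suppose that $\tau=\infty$ and $u\to W$. The final value of $M_t$ is the indicator of $s\in R$. It is below $\lambda<1$, so it is zero. Since $u$ reaches $W$ and $s$ does not, $s$ cannot reach $u$, and the final value of $M'_t$ is also zero. The process therefore ends at $x=0$ and $z=M'_0/\lambda\ge\theta/\lambda=b$. At that point

$$\Phi\ge e^{b/2}-1-b/2=4|K|-1-\ln(4|K|)\ge|K|.$$

Markov's inequality gives $\Pr[\tau=\infty,\ u\to W]\le x_0/|K|$. Applied to the martingale $x_t$, it also gives $\Pr[\tau<\infty]\le x_0$. Since $\tau$ does not depend on $u$, a union bound over $u\in K$ yields $\Pr[K\to W]\le2x_0=2q(W)/\lambda$. □

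## 4. Splitting Algorithm with Provable Guarantees

The algorithm works in rounds. Each round estimates the nodes that are reached often and removes them. It then cuts the simulated cascades into pieces that lie in the remaining graph, and duplicates each piece.

### 4.1. Snapshots and Their Estimators

**Definition 2 (Snapshot, cf. [14]).** *A snapshot in a node set $D$ is a pair $\pi=(a,B)$, with a blocked set $B\subseteq V$ and a start node $a\in D\setminus B$. Its cascade $C_D(\pi)$ is the random set of nodes reached from $a$ by live paths inside $D\setminus B$. For $W\subseteq D$, let*

$$h_D(\pi,W)=\mathbf 1[B\cap W=\emptyset]\cdot\Pr[C_D(\pi)\cap W\ne\emptyset].$$

In particular, $h_V((s,\emptyset),W)=q(W)$. For a single node $w$ we have $h_D(\pi,w)=\Pr[w\in C_D(\pi)]$.

Algorithm 1 simulates one cascade in $D$ and converts it into snapshots in a smaller set $D'$. Whenever it enters $D'$, it saves a snapshot and explores as far as possible within $D'$ before doing anything else.

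```
Algorithm 1: Split(π, D, D')
Input:  a snapshot π = (a,B) in D, and a set D' ⊆ D
Output: a sequence of snapshots in D'
 1. X ← B;  Q ← a queue containing a
 2. while Q is not empty do
 3.     remove the first node v from Q
 4.     if v ∉ X then
 5.         if v ∈ D' then
 6.             output the snapshot (v,X)
 7.             Z ← the nodes reached from v inside D' \ X, drawing
                    the states of all edges that leave reached nodes
 8.         else
 9.             Z ← {v}; draw the states of all edges that leave v
10.         X ← X ∪ Z
11.         append to Q the heads in D \ X of live edges that leave Z
```

We say that the algorithm *visits* the nodes that it adds to $X$.

**Lemma 2 (Splitting).** *Let $H=D\setminus D'$.*

*(a) The set of nodes visited by Algorithm 1 is distributed as $C_D(\pi)$. Every output snapshot starts at $a$ or at a node of $N_{out}(H)$.*

*(b) Let $W\subseteq D'$, let $K\supseteq\{a\}\cup H\cup N_{out}(H)$, and let $\kappa\ge\Pr[K\to W]$. Let $A$ be the sum of $h_{D'}(\pi',W)$ over the output snapshots $\pi'$. Then $\mathbb E A=h_D(\pi,W)$, and*

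$$\mathbb E\,e^{t(A-\mathbb EA)}\le\exp\bigl(2t^2\kappa\,\mathbb EA\bigr)\qquad\text{whenever }|t|\kappa\le1/2. \tag{4}$$

**Proof.** Before each iteration of the loop, the edges drawn so far are exactly those with tail in $X\setminus B$. Also, every live edge from $X\setminus B$ to $D\setminus X$ has its head in $Q$. So the algorithm is a complete search from $a$ inside $D\setminus B$.

If $v\in D'$, then line 11 appends only nodes of $H$. If $v\in H$, it appends only nodes of $N_{out}(H)$. This proves (a), and it shows that $Q\subseteq K$ at all times.

For (b), let $\mathcal F_i$ be the history before iteration $i$. Let $J_i$ be the indicator that $X$ is disjoint from $W$ before this iteration and meets $W$ after it. Set $J_i=0$ after termination, and put $y_i=\mathbb E[J_i\mid\mathcal F_i]$.

Since $W\subseteq D'$, we have $y_i=0$ unless iteration $i$ outputs a snapshot $\pi'$. In that case $y_i=h_{D'}(\pi',W)$, because line 7 uses only undrawn edges. Hence $A=\sum_iy_i$. Moreover, $\sum_iJ_i$ is the indicator that $B$ misses $W$ and the visited set meets $W$. So $\mathbb EA=h_D(\pi,W)$.

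At most one $J_j$ equals one. If $J_j=1$ for some $j\ge i$, then a live path leads from the current $Q$ to $W$ and avoids the current $X$. Its edges are undrawn before iteration $i$, and $Q\subseteq K$. Therefore

$$\mathbb E\Bigl[\sum_{j\ge i}y_j\Bigm|\mathcal F_i\Bigr]=\mathbb E\Bigl[\sum_{j\ge i}J_j\Bigm|\mathcal F_i\Bigr]\le\kappa. \tag{5}$$

We finish with the moment argument of Khas'minskii [21]. For $r\ge2$,

$$A^r\le r!\sum_{i_1\le\dots\le i_r}y_{i_1}\cdots y_{i_r}.$$

The first $r-1$ factors are determined by $\mathcal F_{i_{r-1}}$. By (5), summing over $i_r$ contributes a factor of at most $\kappa$ in expectation. Repeating this step gives $\mathbb EA^r\le r!\,\kappa^{r-1}\mathbb EA$. Thus, for $|t|\kappa\le1/2$,

$$\mathbb Ee^{tA}\le1+t\,\mathbb EA+\sum_{r\ge2}|t|^r\kappa^{r-1}\mathbb EA\le\exp\bigl(t\,\mathbb EA+2t^2\kappa\,\mathbb EA\bigr),$$

which is (4). □

### 4.2. Algorithm Description and Theoretical Analysis

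**Algorithm description.** Recall that $n$ counts the original nodes and $N$ counts the nodes after normalization. Set

$$\Lambda=\lceil\log_2(n/\eta)\rceil,\qquad\gamma=32\ln(4N),\qquad L=\Bigl\lceil\frac{256\,\gamma\Lambda}{\epsilon^2}\ln\frac{6(\Lambda+1)(N+1)}{\delta}\Bigr\rceil. \tag{6}$$

In round $\ell$, Algorithm 2 holds a set $D_\ell$ of nodes still to be estimated and a list $\mathcal P_\ell$ of snapshots in $D_\ell$. Each snapshot has weight $1/(L2^\ell)$. Every search uses fresh randomness.

```
Algorithm 2: Dyadic Splitting Sketch
Input:  the normalized graph, s, ε, δ, η
 1. D_0 ← V;  P_0 ← L copies of (s,∅)
 2. for ℓ = 0, 1, ..., Λ do
        /* Phase 1: count */
 3.     for each π in P_ℓ, draw a sample C_π of its cascade in D_ℓ
 4.     H_ℓ ← the nodes that lie in at least L/2 of these samples
 5.     D_{ℓ+1} ← D_ℓ \ H_ℓ
        /* Phase 2: split (skipped when ℓ = Λ) */
 6.     P_{ℓ+1} ← empty list
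 7.     for each π in P_ℓ do
 8.         append two copies of each output of
            Split(π, D_ℓ, D_{ℓ+1}) to P_{ℓ+1}
```

A search in Phase 1 visits the nodes of $C_\pi$. If some node receives more than $36L$ visits in total, the algorithm aborts and answers all queries with zero.

For $W\subseteq D_\ell$, define the count

$$c_\ell(W)=\#\{\pi=(a,B)\in\mathcal P_\ell:\ B\cap W=\emptyset,\ C_\pi\cap W\ne\emptyset\}.$$

To answer a query $W$, find the first round $\ell$ in which $H_\ell$ meets $W$. Then $W\subseteq D_\ell$, and we return

$$\hat q(W)=\frac{c_\ell(W)}{L2^\ell}. \tag{7}$$

If there is no such round, we return zero.

**Theoretical analysis.** Fix a nonempty query $W^*$ of original nodes. Let $\mathcal W$ consist of $W^*$ and the $N$ singletons. In Lemmas 3 and 4 we consider the algorithm without the abort rule. For $W\subseteq D_\ell$ put

$$Y_\ell(W)=\sum_{\pi\in\mathcal P_\ell}h_{D_\ell}(\pi,W),\qquad\nu_\ell(W)=L2^\ell q(W).$$

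Here $Y_\ell(W)$ is the conditional mean of $c_\ell(W)$ at the start of round $\ell$, and $\nu_\ell(W)$ is the count that would make (7) exact. We use three conditions.

- $(\mathrm I_\ell)$: $|Y_\ell(W)-\nu_\ell(W)|\le\frac\epsilon4\nu_\ell(W)$ for all $W\in\mathcal W$ with $W\subseteq D_\ell$.
- $(\mathrm{II}_\ell)$: $|c_\ell(W)-\nu_\ell(W)|\le\frac\epsilon2\max\{\nu_\ell(W),L/4\}$ for the same sets $W$.
- $(\mathrm{III}_\ell)$: in each phase of round $\ell$, every $w\in D_\ell$ is visited at most $4\nu_\ell(w)+L/\Lambda$ times.

**Lemma 3.** *If $(\mathrm{II}_\ell)$ holds, then $q(w)\ge2^{-\ell-2}$ for all $w\in H_\ell$, and $q(w)<2^{-\ell}$ for all $w\in D_{\ell+1}$. If $(\mathrm{II}_0),\dots,(\mathrm{II}_\ell)$ all hold, then the set*

$$K_\ell=\{u:q(u)\ge2^{-\ell-3}\}$$

*contains $H_\ell$, $N_{out}(H_\ell)$ and the start node of every snapshot in $\mathcal P_\ell$.*

**Proof.** Let $w\in D_\ell$, and recall that $\epsilon\le1/2$. If $\nu_\ell(w)<L/4$, then $c_\ell(w)<L/4+L/16$, so $w\notin H_\ell$. If $\nu_\ell(w)\ge L$, then $c_\ell(w)\ge3L/4$, so $w\in H_\ell$. This proves the first statement.

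By this statement and (2), $K_\ell$ contains $H_0\cup\dots\cup H_\ell$ and all out-neighbors of these nodes. It also contains $s$. By Lemma 2(a) and induction, each start node in $\mathcal P_\ell$ is either $s$ or such an out-neighbor. □

**Lemma 4.** *With probability at least $1-\delta$, all three conditions hold for every $\ell\in\{0,\dots,\Lambda\}$.*

**Proof.** Let $\varphi=\exp(-\epsilon^2L/(256\gamma\Lambda))$. By (6), we have $6(\Lambda+1)(N+1)\varphi\le\delta$.

*Condition I.* Since $Y_0=\nu_0$, condition $(\mathrm I_0)$ always holds. Fix $W\in\mathcal W$ and omit it from the notation.

For $j<\Lambda$, let $\mathcal G_j$ be the history up to the end of Phase 1 of round $j$. Let $E_j$ be the event that $W\subseteq D_{j+1}$ and that $(\mathrm I_i)$ and $(\mathrm{II}_i)$ hold for all $i\le j$. This event is determined by $\mathcal G_j$. Define

$$\Delta_j=\frac{Y_{j+1}}{\nu_{j+1}}-\frac{Y_j}{\nu_j}\ \text{ on }E_j,\qquad\Delta_j=0\ \text{ otherwise}.$$

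Condition on $\mathcal G_j$ and suppose that $E_j$ holds. For $\pi\in\mathcal P_j$, let $A_\pi$ be the sum of Lemma 2(b) for the call that splits $\pi$. These variables are independent, and $\sum_\pi\mathbb EA_\pi=Y_j$. Each output is copied twice, so $Y_{j+1}=2\sum_\pi A_\pi$. Since $\nu_{j+1}=2\nu_j$, we get

$$\Delta_j=\frac1{\nu_j}\sum_{\pi\in\mathcal P_j}(A_\pi-\mathbb EA_\pi).$$

By Lemma 3, we may take $K=K_j$ in Lemma 2(b) for every $\pi$. By Lemma 1,

$$\Pr[K_j\to W]\le4\ln(4N)\,2^{j+3}q(W)=\gamma\nu_j/L,$$

so we may take $\kappa=\gamma\nu_j/L$. Apply (4) with parameter $t/\nu_j$, and use $Y_j\le2\nu_j$. For $|t|\le L/(2\gamma)$ this gives

$$\mathbb E[e^{t\Delta_j}\mid\mathcal G_j]\le\exp\bigl(2t^2\kappa Y_j/\nu_j^2\bigr)\le\exp(4t^2\gamma/L).$$

The final bound holds trivially outside $E_j$. Iterate it, and apply Markov's inequality with $t=\pm\epsilon L/(32\gamma\Lambda)$. For each $\ell\le\Lambda$ we obtain

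$$\Pr\Bigl[\,\Bigl|\sum_{j<\ell}\Delta_j\Bigr|>\frac\epsilon4\Bigr]\le2\exp\Bigl(-\frac{|t|\epsilon}{4}+\frac{4t^2\gamma\Lambda}{L}\Bigr)=2\varphi. \tag{8}$$

Suppose that $(\mathrm I_\ell)$ is the first condition to fail in the sequence $(\mathrm I_0),(\mathrm{II}_0),(\mathrm I_1),(\mathrm{II}_1),\dots$, and that it fails for $W$. Then $E_0,\dots,E_{\ell-1}$ hold, so the sum in (8) equals $Y_\ell/\nu_\ell-1$. Hence $(\mathrm I_\ell)$ is the first to fail with probability at most $2(N+1)\varphi$.

*Condition II.* Condition on the history before round $\ell$, and suppose that $(\mathrm I_\ell)$ holds. Then $c_\ell(W)$ is a sum of independent indicators with mean $Y_\ell(W)$. Put $\bar\nu=\max\{\nu_\ell(W),L/4\}$, so that $Y_\ell(W)\le9\bar\nu/8$. Bernstein's inequality gives

$$\Pr\bigl[|c_\ell(W)-Y_\ell(W)|>\epsilon\bar\nu/4\bigr]\le2\exp\Bigl(-\frac{(\epsilon\bar\nu/4)^2}{3\bar\nu}\Bigr)\le2e^{-\epsilon^2L/192}\le2\varphi.$$

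So the probability that $(\mathrm I_\ell)$ holds and $(\mathrm{II}_\ell)$ fails is at most $2(N+1)\varphi$.

*Condition III.* Condition on the history before one of the two phases, and suppose that $(\mathrm I_\ell)$ holds. The number $F$ of visits to $w$ in this phase is a sum of independent indicators with mean $Y_\ell(w)\le2\nu_\ell(w)$. For Phase 2 this follows from Lemma 2(a). Since $\mathbb Ee^F\le e^{(e-1)Y_\ell(w)}\le e^{4\nu_\ell(w)}$, we get

$$\Pr[F>4\nu_\ell(w)+L/\Lambda]\le e^{-L/\Lambda}\le\varphi.$$

So the probability that $(\mathrm I_\ell)$ holds and $(\mathrm{III}_\ell)$ fails is at most $2N\varphi$.

Summing the three bounds over the $\Lambda+1$ rounds proves the lemma. □

**Lemma 5.** *With the abort rule, the sketch can be built in worst-case time $O(L\mu\log\mu)$. A nonempty query $W$ can be answered in time $O(|W|L\log(\mu L))$.*

**Proof.** Store the sets $X$ and $B$ as persistent balanced search trees [22]. A lookup or insertion then costs $O(\log\mu)$, and saving a snapshot copies one pointer. A visit to $w$ costs $O((1+|N_{out}(w)|)\log\mu)$, where parallel edges are counted separately. Each output snapshot is charged to the visit of its start node. The set $H_\ell$ is found by keeping counters for the visited nodes. Each node has $O(L)$ visits, so the total time is $O(L\mu\log\mu)$.

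For queries, arrange all snapshots in an ordered forest. The children of $\pi$ are the copies of the outputs of its split, in order of output. Number the snapshots in preorder.

Suppose that the split of $\pi$ adds $w$ to $X$. The children output after that moment, together with their descendants, form an interval of the numbering. Store this interval with $w$. A snapshot has $w$ in its blocked set exactly when its number lies in one of the intervals stored with $w$.

Also store with $w$ the round and number of each $\pi$ with $w\in C_\pi$, and the round in which $w$ was removed, if any. Each visit creates at most one record, so each node has $O(L)$ records. One traversal of the forest computes them all.

Given $W$, find the round $\ell$ of (7). Collect the numbers from round $\ell$ and all the intervals stored with the nodes of $W$. Then $c_\ell(W)$ is the count of distinct collected numbers that lie in no collected interval. Sorting the $O(|W|L)$ records and scanning them once computes this count. □

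We can now state the main guarantee, in terms of the original network.

**Theorem 1.** *Let $G$ be any directed IC network with $n$ nodes and size $\mu$. Let $s$ be a node, and let $\epsilon,\delta,\eta\in(0,1/2]$. Algorithm 2 builds an $(\epsilon,\delta,\eta)$-reach sketch for $s$ in time $O(L\mu\log\mu)$. The sketch answers a nonempty query $W$ in time $O(|W|L\log(\mu L))$. Here*

$$L=O\Bigl(\frac{\Lambda}{\epsilon^2}\log\mu\,\log\frac{\mu\Lambda}{\delta}\Bigr),\qquad\Lambda=\lceil\log_2(n/\eta)\rceil.$$

**Proof.** The time bounds are given by Lemma 5. A query with $q(W)=0$ is answered with zero, which is exact. For any other query $W^*$, assume that the conclusion of Lemma 4 holds.

We first show that the algorithm does not abort. Fix a node $w$, and let $\ell\le\Lambda$ be the last round with $w\in D_\ell$. Then $\nu_\ell(w)\le2L$. This is trivial for $\ell=0$, and otherwise it follows from Lemma 3 for round $\ell-1$. Hence $\sum_{j\le\ell}\nu_j(w)\le4L$. By condition III, the total number of visits to $w$ is at most

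$$2\bigl(16L+(\Lambda+1)L/\Lambda\bigr)\le36L.$$

It remains to check (1).

*Case 1: $W^*$ first meets $H_\ell$ in round $\ell$.* By Lemma 3, $q(W^*)\ge2^{-\ell-2}$, that is, $\nu_\ell(W^*)\ge L/4$. Condition $(\mathrm{II}_\ell)$ then gives $|\hat q(W^*)-q(W^*)|\le\frac\epsilon2q(W^*)$.

*Case 2: $W^*\subseteq D_{\Lambda+1}$.* The answer is zero. By Lemma 3, each node $w\in W^*$ has $q(w)<2^{-\Lambda}\le\eta/n$. Since $|W^*|\le n$, we get $q(W^*)<\eta$. □

## 5. Applications

In this section $G$ is the original network, and $\epsilon,\delta,\xi\in(0,1/2]$.

### 5.1. Influence on Priority Sets

For the next two theorems we first delete all edges of probability below $\xi/(2nm)$. Some deleted edge is live with probability at most $\xi/(2n)$. So the influence $\sigma'$ in the remaining graph satisfies

$$\sigma_U(S)-\xi/2\le\sigma'_U(S)\le\sigma_U(S)\qquad\text{for all }S\text{ and }U. \tag{9}$$

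The remaining graph has size $O(n+m\log(nm/\xi))$.

**Theorem 2.** *Given any directed IC network and a seed set $S$, one can compute numbers $\hat q(v)$, $v\in V$, in time $\tilde O((n+m)/\epsilon^2)$, such that with probability at least $1-\delta$,*

$$\Bigl|\sum_{u\in U}\hat q(u)-\sigma_U(S)\Bigr|\le\epsilon\,\sigma_U(S)+\xi\qquad\text{for all }U\subseteq V\text{ simultaneously}.$$

**Proof.** Add a source $s$ with an edge of probability one to each node of $S$. Apply Theorem 1 with parameters $\epsilon$, $\delta/n$ and $\eta=\xi/(2n)$, and query every node. With probability at least $1-\delta$, all nodes satisfy $|\hat q(v)-q(v)|\le\epsilon q(v)+\xi/(2n)$. Sum over $U$ and use (9). □

Consider the extension of IMP proposed in [2], with priority sets $U_1,\dots,U_r$ and thresholds $T_i\ge1$. Taking $\xi=\epsilon$, Theorem 2 checks all $r$ constraints of a given seed set, up to a factor $1\pm O(\epsilon)$ in the thresholds. The total time is $\tilde O((n+m)/\epsilon^2)+O(\sum_i|U_i|)$, however small the ratios $T_i/|U_i|$ are.

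**Theorem 3.** *Given any directed IC network and a nonempty priority set $U$, one can build a sketch in time $\tilde O((n+m)/\epsilon^2)$ that returns an estimate $\hat\sigma_U(S)$ for a nonempty seed set $S$ in time $\tilde O(|S|/\epsilon^2)$. For each fixed $S$, with probability at least $1-\delta$,*

$$|\hat\sigma_U(S)-\sigma_U(S)|\le\epsilon\,\sigma_U(S)+\xi.$$

*In particular, with probability at least $1-\delta$, the spreads $\sigma(v)$ of all nodes can be estimated within relative error $\epsilon$ in total time $\tilde O((n+m)/\epsilon^2)$.*

**Proof.** Reverse all remaining edges. Add a source $s$ with an edge of probability $\beta=\epsilon/|U|$ to each node of $U$. This adds $O(n\log(n/\epsilon))$ to the size.

Let $Z\le|U|$ be the number of nodes of $U$ reached from $S$ before the reversal, so that $\mathbb EZ=\sigma'_U(S)$. In the new graph, $q(S)=\mathbb E[1-(1-\beta)^Z]$. Since

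$$\beta Z-\beta^2Z^2/2\le1-(1-\beta)^Z\le\beta Z$$

and $\beta Z\le\epsilon$, we have

$$(1-\epsilon/2)\,\sigma'_U(S)\le q(S)/\beta\le\sigma'_U(S).$$

Apply Theorem 1 with parameters $\epsilon/2$, $\delta$ and $\eta=\beta\xi/2$, and return $\hat\sigma_U(S)=\hat q(S)/\beta$. With probability at least $1-\delta$,

$$(1-\epsilon/2)^2\sigma'_U(S)-\xi/2\le\hat\sigma_U(S)\le(1+\epsilon/2)\,\sigma'_U(S).$$

Together with (9), this proves the first statement.

For the second statement, take $U=V$, accuracy $\epsilon/2$, tolerance $\xi=\epsilon/2$ and failure probability $\delta/n$, and query every node. The error is purely relative because $\sigma(v)\ge1$. □

The parameter $L$ is linear in $\log(1/\delta)$. Replacing $\delta$ by $\delta/(n+1)^k$ therefore makes the sketch correct for all seed sets of size at most $k$ simultaneously, at the cost of a factor $\tilde O(k)$ in time. This covers seed sets that an IMP algorithm selects by consulting the sketch.

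### 5.2. Two-Terminal Reliability

**Theorem 4.** *Let $s$ and $w$ be nodes of a directed network of size $\mu$, with $q=\Pr[s\to w]>0$. There is an algorithm that, without knowing $q$, and with probability at least $1-\delta$, estimates $q$ within relative error $\epsilon$ in time $\tilde O(\mu\log(2/q)/\epsilon^2)$.*

**Proof.** For $i=1,2,\dots$, apply Theorem 1 with $\eta_i=2^{-2^i}$ and failure probability $\delta/2^i$, and query $w$. Return the first nonzero answer.

With probability at least $1-\delta$, every run satisfies (1). Then any nonzero answer is accurate, and the algorithm stops no later than the first $i$ with $\eta_i\le q$. For this $i$ we have $2^i=O(\log(2/q))$. Since $q\ge\prod_ep_e\ge2^{-\mu}$, we also have $i=O(\log\mu)$. Summing the running times proves the bound. □

Suppose that all edge probabilities are at least $1/\mathrm{poly}(n)$ and that there are no isolated nodes. The time is then $\tilde O(m\log(2/q)/\epsilon^2)$. A simple path from $s$ to $w$ shows that $\log(1/q)=O(n\log n)$. So the bound never exceeds the $\tilde O(nm/\epsilon^2)$ of [14], and it is nearly linear whenever $q\ge2^{-\mathrm{polylog}(n)}$. When $q$ or the edge probabilities are exponentially small, the finer bounds of [14] can be better.

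## 6. Conclusions

Under the IC model, rarely reached users cost only polylogarithmically more to evaluate than frequently reached ones, down to any inverse-polynomial probability. In nearly linear time one can evaluate a seed set on all priority sets, build an oracle for one priority set, or estimate the influence of every node. The gluing inequality makes this possible, because it limits how much one simulated piece of a cascade can change any later estimate.

The results are theoretical. We have not optimized the constants in (6) or run experiments. The proofs use independent edges and cascades without a deadline, and they do not cover the Linear Threshold model or time-limited diffusion. They also leave open whether the factor $\log(2/q)$ in Theorem 4 can be reduced.
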